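# Minimax Smoothing and Prediction with Known Covariance and a Convex Class of Means

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper extends Parzen's general solution [1] of the problems of smoothing and prediction from linear unbiased procedures to arbitrary procedures. The time series $\{X(t),t\in T\}$ may have any index set. Its covariance kernel $K$ is known, and its mean-value function $m$ lies in a known convex class $M$. Except in the last section, nothing more is assumed about its probability law. A procedure is judged by its largest mean-square error over all the laws that remain possible.

Parzen's result ([1], Theorem 7.1; compare Theorems 3.2 and 4.1 there) concerns a subspace $M$ of the reproducing-kernel Hilbert space $H(K)$. If a random variable $Z$ has mean $(h,m)_K$ and covariance $\rho(t)$ with $X(t)$, its best linear unbiased predictor has mean-square error

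$$\operatorname{Var}[Z]-\|\rho\|_K^2+\|P_M(h-\rho)\|_K^2, \tag{1.1}$$

where $P_M$ projects onto the closure of $M$. Later work has made such solutions explicit for many kernels [2] and has examined the effect of a wrong kernel [3]. For finite-dimensional subspaces, the minimax property of the best linear unbiased estimate is classical [4]. A linear unbiased procedure, however, depends only on the span of $M$. It cannot profit from a bound on the amplitude, speed, or roughness of the signal.

The use of such bounds has been studied mainly for normal noise. For one linear functional, Donoho [5], building on Ibragimov and Khas'minskii [6], found the best affine estimate over a convex class and showed it to be minimax within a factor 1.25. Foucart and Paouris [7] obtained a constant factor for log-concave noise. For a whole signal, the general results known to me restrict the shape of the class or the loss. They cover quadratically convex classes [8] and, up to logarithmic factors, the ellitopes and spectratopes of Juditsky and Nemirovski [9]. Neykov [10] treats every bounded convex class in finite dimensions, up to a constant factor, when the error is measured in the norm of $H(K)$ itself. When only means and variances are specified, the closest work is that of Krivosheev [11] and Osipenko [12], who solve diagonal problems on ellipsoids exactly.

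We treat three problems. In the first two we assume either that $M$ lies in $H(K)$, as Parzen does, or that the class is compact in the sense of Section 2. In the third we assume compactness.

*Prediction of a random variable:* For a convex class we find the exact minimax error among all measurable predictors (Theorem 3.1). For a subspace the formula reduces to (1.1).

*Smoothing of a whole signal:* For a symmetric convex class, any kernel, and error measured in any separable Banach space, the minimax error lies between $\Omega/4$ and $4\Omega$ (Theorem 4.1). Here $\Omega$ is the largest mean-square size of a random signal in the class whose covariance is dominated by $K$. For Hilbert norms the bounds are $\Omega/2$ and $2\Omega$. All four constants are best possible. This is our principal result.

*Smoothing in normal noise:* For a compact symmetric convex class of finite effective dimension $d$, a similar quantity determines the minimax error within a factor of order $\log^2(2+d)$, or $\log(2+d)$ for Hilbert norms (Theorem 6.1). An example shows that a factor of order $\log d/\log\log d$ can occur.

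The estimates we construct for whole signals are in general nonlinear. No claim is made about the cost of computing them.

## 2. A Minimax Approach to Smoothing and Prediction Problems

Throughout, $K(s,t)=\operatorname{Cov}[X(s),X(t)]$, and $G$ is a normal time series with mean zero and covariance $K$. The letter $\ell$ denotes a finite linear combination $\ell(x)=\sum a_ix(t_i)$, and $K\ell=\sum a_iK(\cdot,t_i)$. The functions $K\ell$ are dense in $H(K)$, and

$$\operatorname{Var}[\ell(X)]=\|K\ell\|_K^2,\qquad \ell(h)=(h,K\ell)_K\quad\text{for }h\in H(K). \tag{2.1}$$

A function $h$ belongs to $H(K)$ if and only if $|\ell(h)|\le c\|K\ell\|_K$ for some $c$ and all $\ell$.

For $h\in H(K)$, choose $\ell_n$ with $\sum\|K\ell_n-h\|_K<\infty$, and put $(h,X)_K=\lim\ell_n(X)$. The limit exists almost surely and in mean square under every law with covariance $K$ and mean in $H(K)$. One measurable function of $X$ therefore serves for all these laws.

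The prior information is a nonempty convex set $C$ of pairs $(m,z)$. Here $m$ is a possible mean-value function, and $z$ is the corresponding value of the quantity of interest. This value lies in a real separable Banach space $\mathcal Y$. The class $M$ consists of the first components. We call $C$ *symmetric* if $C=-C$. One of the following conditions will be assumed:

(a) $M$ is contained in $H(K)$.

(b) $C$ is compact for pointwise convergence of $m$ and norm convergence of $z$.

We write $|\cdot|$ for the norm of a Euclidean space or of $l^2$. Two classical theorems are used without proof.

**MINIMAX THEOREM** ([13]). *Let $P$ be a compact convex subset of a locally convex space, and let $Q$ be a convex set. If $f(p,q)$ is affine in each variable and continuous in $p$, then $\inf_q\max_p f=\max_p\inf_q f$.*

**KIRSZBRAUN'S THEOREM** (see [14]). *A map from a subset of a Hilbert space into a Hilbert space that does not increase distances extends to the whole space with the same property.*

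Our lower bounds for unspecified laws rest on two constructions.

*Example 2A. (An observation with two values.)* Let $a\ge0$ and $s=(1+a^2)^{1/2}$, and let $\theta$ be a fair random sign. Given $\theta$, let $\xi=\theta s$ with probability $(1+a/s)/2$, and $\xi=-\theta s$ otherwise. Then

$$E[\xi\mid\theta]=\theta a,\qquad \operatorname{Var}[\xi\mid\theta]=1,\qquad \operatorname{Var}[\theta\mid\xi]=\frac1{1+a^2}. \tag{2.2}$$

Every function of $\xi$ is affine, so nonlinear processing gains nothing. The use of two-valued laws in this way goes back to Hodges and Lehmann [15]; see also [11].

*Example 2B. (Noise that imitates the signal.)* Call a random member $(S,V)$ of $C$ *masked* if it takes finitely many values, has the same law as $(-S,-V)$, and satisfies

$$E[\ell(S)^2]\le\|K\ell\|_K^2\quad\text{for all }\ell. \tag{2.3}$$

Let $(S',V')$ be an independent copy. Let $G'$ be an independent centered normal series with covariance $K(s,t)-E[S(s)S(t)]$, and put

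$$X=S+S'+G'.$$

Given $(S,V)$, this series has mean $S$ and covariance $K$. Exchanging the two copies leaves $X$ unchanged. Hence every estimate $\delta(X)$ satisfies

$$E\|\delta-V\|^2=\tfrac12E\big[\|\delta-V\|^2+\|\delta-V'\|^2\big]\ge\tfrac14E\|V-V'\|^2. \tag{2.4}$$

The same exchange is familiar in the theory of jammed channels [16].

## 3. General Solution of the Problem of Minimax Prediction

In this section $\mathcal Y$ is the real line. We wish to predict a random variable $Z$ whose variance and cross-covariance $\rho(t)=\operatorname{Cov}[Z,X(t)]$ are known. Necessarily $\rho\in H(K)$, and $\sigma^2=\operatorname{Var}[Z]-\|\rho\|_K^2\ge0$. A joint law of $(X,Z)$ is *possible* if it has the given covariances and $(E[X],E[Z])\in C$.

**THEOREM 3.1.** (*Exact minimax prediction.*) *Let $C$ be convex and satisfy* (a) *or* (b). *Define*

$$\Gamma=\sup\frac{\{z-z'-(\rho,m-m')_K\}^2}{4+\|m-m'\|_K^2}, \tag{3.1}$$

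*the supremum being over $(m,z),(m',z')\in C$ with $m-m'\in H(K)$. Then*

$$\inf_\delta\ \sup E|Z-\delta(X)|^2=\sigma^2+\Gamma, \tag{3.2}$$

*where $\delta$ ranges over all measurable predictors and the supremum is over all possible laws. Under* (a), *the infimum is attained by a predictor $c+(g,X)_K$. Under* (b), *it is approached by predictors $c+\ell(X)$.*

**REMARK.** If $M$ is a subspace of $H(K)$ and $z=(h,m)_K$, then $\Gamma=\|P_M(h-\rho)\|_K^2$. Thus Parzen's predictor is minimax among all predictors. Since a linear unbiased predictor has constant error, this contains the optimality asserted in his theorem. For $\rho=0$ and $M\subset H(K)$, the value (3.1) is Donoho's affine minimax error [5]. What is added in that case is its exact optimality among all procedures when the law is unspecified.

PROOF. Let $D=(C-C)/2$. Then $\Gamma$ is the supremum of $\{\zeta-(\rho,\Delta)_K\}^2/(1+\|\Delta\|_K^2)$ over $(\Delta,\zeta)\in D$ with $\Delta\in H(K)$.

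For the lower bound, take such a pair, with $(m_0\pm\Delta,z_0\pm\zeta)\in C$. Put $a=\|\Delta\|_K$ and $e=\Delta/a$, with $e=0$ if $a=0$. Let $G'$ be centered normal with covariance $K(s,t)-e(s)e(t)$. Its reproducing-kernel space is the orthogonal complement of $e$ in $H(K)$. Let $U$ be the linear functional of $G'$ corresponding to $\rho-(\rho,e)_Ke$. Take $(\theta,\xi)$ from Example 2A and a standard normal variable $W$, with $G'$, $(\theta,\xi)$, and $W$ independent. Define

$$X=m_0+\xi e+G',\qquad Z=z_0+\theta\zeta+(\rho,e)_K(\xi-\theta a)+U+\sigma W.$$

For each value of $\theta$ this law is possible. Now $X$ is a function of $(\xi,G')$, and $Z$ differs from a function of $(\xi,G')$ by $\theta\{\zeta-(\rho,\Delta)_K\}+\sigma W$. By (2.2), the error of any predictor, averaged over $\theta$, is at least

$$\sigma^2+\frac{\{\zeta-(\rho,\Delta)_K\}^2}{1+a^2}.$$

For the upper bound we may suppose $\Gamma<\infty$. Assume (b) first. Put $\beta(\ell)=\max_D\{\zeta-\ell(\Delta)\}$, which is half the length of the range of $z-\ell(m)$ on $C$. If $c$ is the midpoint of that range, the largest error of $c+\ell(X)$ is

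$$\sigma^2+\|K\ell-\rho\|_K^2+\beta(\ell)^2. \tag{3.3}$$

The set

$$P=\{(u,s\Delta,s\zeta):\ u\in H(K),\ s\ge0,\ \|u\|_K^2+s^2\le1,\ (\Delta,\zeta)\in D\}$$

is convex, and it is compact when $H(K)$ has its weak topology. By (2.1),

$$\{\|K\ell-\rho\|_K^2+\beta(\ell)^2\}^{1/2}=\max_P\{\ell(u-s\Delta)-(u,\rho)_K+s\zeta\}.$$

Apply the minimax theorem. The infimum over $\ell$ of the expression being maximized is $-\infty$ unless $u=s\Delta$. If $u=s\Delta$ and $s=0$, the expression vanishes. If $u=s\Delta$ and $s>0$, then $\Delta\in H(K)$ and $s^2(1+\|\Delta\|_K^2)\le1$, so the expression equals $s\{\zeta-(\rho,\Delta)_K\}\le\Gamma^{1/2}$. The infimum of (3.3) is therefore at most $\sigma^2+\Gamma$.

Under (a), consider the weakly compact sets

$$\{g\in H(K):\ \|g-\rho\|_K^2+\{\zeta-(g,\Delta)_K\}^2\le\Gamma+\eta\},\qquad(\Delta,\zeta)\in D,\ \eta>0.$$

Any finitely many of them intersect, by case (b) applied to the convex hull of a finite subset of $C$. Hence some $g$ belongs to all of them. With $c$ the midpoint of the range of $z-(g,m)_K$, the predictor $c+(g,X)_K$ has error at most $\sigma^2+\Gamma$. This proves the theorem.

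*Example 3A. (Tracking with bounded acceleration.)* Let $K(s,t)=\varepsilon^2\min(s,t)$ on $[0,1]$. Suppose that $m(0)=0$ and that $m'$ has Lipschitz constant at most $A$, where $A^2>6\varepsilon^2$. We estimate the final velocity $m'(1)$, so that $\rho=0$, $\sigma=0$, and $D=C$.

Among members with $m'(1)=\zeta\ge0$, the least norm $a(\zeta)$ is attained by $m'(t)=\{\zeta-A(1-t)\}_+$. Thus $a(\zeta)^2=\zeta^3/(3A\varepsilon^2)$ for $\zeta\le A$. The ratio $\zeta^2/(1+a(\zeta)^2)$ has a strict local maximum at $\zeta^3=6A\varepsilon^2$. This maximum is global, because $(1+a(\zeta)^2)^{1/2}$ is convex. The minimax error among all estimates is therefore exactly $(6A\varepsilon^2)^{2/3}/3$.

## 4. General Solution of the Problem of Minimax Smoothing (Regression Analysis)

We now estimate $z$ itself, which may be the whole signal or a linear transform of it. Let

$$R=\inf_\delta\ \sup E\|\delta(X)-z\|^2. \tag{4.1}$$

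The infimum is over measurable $\mathcal Y$-valued estimates. The supremum is over $(m,z)\in C$ and all laws with mean $m$ and covariance $K$. Define

$$\Omega=\sup\{E\|V\|^2:\ (S,V)\text{ masked}\}. \tag{4.2}$$

By (2.3), a masked signal $S$ takes its values in $H(K)$. Only the part of $M$ lying in $H(K)$ therefore enters (4.2).

**THEOREM 4.1.** (*Minimax smoothing in an arbitrary norm.*) *Let $C$ be convex and symmetric, and let it satisfy* (a) *or* (b).

i. *For every separable Banach space $\mathcal Y$,*

$$\Omega/4\le R\le4\Omega. \tag{4.3}$$

ii. *If $\mathcal Y$ is a Hilbert space,*

$$\Omega/2\le R\le2\Omega. \tag{4.4}$$

iii. *If $C$ is a linear space satisfying* (a), *then $R=\Omega$. When this value is finite, it is attained by an estimate whose every continuous linear functional is Parzen's estimate of the same functional of $z$.*

*None of the four constants in* (4.3) *and* (4.4) *can be improved.*

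The upper bounds depend on the following lemma, whose proof adapts that of Pietsch's domination theorem [17]. For use in Section 6, let $\varphi(x)$ be either $x^2$ or $\cosh x-1$. Define $\Omega_\varphi$ as in (4.2), with (2.3) replaced by

$$E[\varphi(\ell(S))]\le E[\varphi(\ell(G))]\quad\text{for all }\ell. \tag{4.5}$$

**LEMMA 4.1.** *Let $C$ be convex and symmetric and satisfy* (b), *and let $\eta>0$. There are a number $b\ge0$ and a finite sum $F(x)=\sum c_j\varphi(\ell_j(x))$, with $c_j\ge0$, such that*

$$\|z\|^2\le F(m)+b\ \text{ on }C,\qquad E[F(G)]+b\le\Omega_\varphi+\eta. \tag{4.6}$$

PROOF. Apply the minimax theorem to

$$f(\pi,F)=\int_C\{\|z\|^2-F(m)\}\,d\pi+E[F(G)],$$

where $\pi$ ranges over the Radon probability measures on $C$. The infimum over $F$ is $-\infty$ unless $\pi$ satisfies (4.5), and then it is $\int\|z\|^2d\pi$.

Given such a $\pi$, divide $C$ into finitely many Borel sets on each of which $z$ varies arbitrarily little. Move the mass of each set to its barycenter, which lies in $C$, and multiply by a fair random sign. Since $\varphi$ is convex and even, (4.5) is preserved. It follows that $\int\|z\|^2d\pi\le\Omega_\varphi$.

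Consequently $\max_\pi f(\pi,F)\le\Omega_\varphi+\eta$ for some $F$. Take $b=\max_C\{\|z\|^2-F(m)\}$, which is nonnegative because $0\in C$.

PROOF OF THEOREM 4.1. The lower bounds in i and ii follow from (2.4). Indeed $E[V']=0$, so $E\|V-V'\|^2\ge E\|V\|^2$ by Jensen's inequality. In a Hilbert space, $E\|V-V'\|^2=2E\|V\|^2$.

Suppose now that $\Omega<\infty$. We first construct a linear statistic $BX$ with values in $l^2$, and a number $b\ge0$, such that

$$\|z\|^2\le|Bm|^2+b\ \text{ on }C,\qquad E|BX-Bm|^2=\tau,\qquad \tau+b\le\Omega+\eta. \tag{4.7}$$

Here $\tau$ does not depend on the law. Under (b), use Lemma 4.1 with $\varphi(x)=x^2$, and let $Bx$ have coordinates $c_j^{1/2}\ell_j(x)$.

Under (a) we can even take $\eta=0$. Apply the lemma to the symmetric convex hull of each finite subset of $C$. On $H(K)$ the resulting $F$ is $(Qm,m)_K$, where $Q$ is a nonnegative operator of trace $E[F(G)]$. Let the finite subset increase and $\eta$ decrease to zero, and take a cluster point of $(Q,b)$, using the weak operator topology for $Q$. The trace is lower semicontinuous on nonnegative operators. Thus the cluster point satisfies $\operatorname{tr}Q+b\le\Omega$, and $\|z\|^2\le(Qm,m)_K+b$ throughout $C$. Write $(Qm,m)_K=\sum(h_j,m)_K^2$ with $\sum\|h_j\|_K^2=\operatorname{tr}Q$, and let $BX$ have coordinates $(h_j,X)_K$.

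By convexity and symmetry, half the difference of two members of $C$ belongs to $C$. Therefore (4.7) gives

$$\|z-z'\|^2\le|Bm-Bm'|^2+4b\quad\text{for }(m,z),(m',z')\in C. \tag{4.8}$$

To prove i, choose members $(m_k,z_k)$ such that the sequence $Bm_k$ is dense in $BM$. Given $y=BX$ and $\eta>0$, let $k$ be the first index for which $|y-Bm_k|^2$ is within $\eta$ of its infimum. Put $\delta=z_k$. This estimate is measurable, and

$$\tfrac14\|\delta-z\|^2\le\tfrac12|y-Bm|^2+\tfrac12|y-Bm_k|^2+b\le|y-Bm|^2+b+\eta. \tag{4.9}$$

Taking expectations and letting $\eta$ tend to zero gives $R\le4\Omega$.

To prove ii, choose an orthonormal family $\{e_\omega\}$ indexed by the members $\omega=(m,z)$ of $C$. By (4.8), the map

$$(Bm,\sqrt{2b}\,e_\omega)\longmapsto z$$

is well defined and does not increase distances. Let $\Phi$ be its extension by Kirszbraun's theorem, and put $\delta=\Phi(BX,0)$. Then

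$$\|\delta-z\|^2\le|BX-Bm|^2+2b,$$

so that $R\le\tau+2b\le2(\Omega+\eta)$.

To prove iii, observe that scaling in (4.7) gives $\|z\|\le|Bm|$ on $C$. Replace each $h_j$ by $P_Mh_j$. This leaves $Bm$ unchanged on $M$ and does not increase $\tau$. The linear contraction $Bm\mapsto z$ extends by continuity and orthogonal projection to a contraction $U$ from $l^2$ into $\mathcal Y$. The estimate $U(BX)$ has error at most $\Omega$. Each of its continuous linear functionals is unbiased and has the form $(g,X)_K$ with $g$ in the closure of $M$. These properties characterize Parzen's estimate.

For the reverse inequality in iii, take independent copies $(S_i,V_i)$, $0\le i\le n$, of a masked member. Let the true member be $\sum_{i\ge1}(S_i,V_i)$, and let the noise be $S_0+G'$, with $G'$ as in Example 2B. The error of an estimate is $V_0-c$, where $c=\sum_{i\ge0}V_i-\delta(X)$. Given $G'$ and the unordered sample, $c$ is fixed and $V_0$ has the empirical distribution. With probability tending to one, every empirical frequency is at least $1-\eta$ times the true probability. Also $E\|V-c\|^2\ge E\|V\|^2$ for each fixed $c$, by symmetry. Hence $R\ge(1-\eta)E\|V\|^2$, and so $R\ge\Omega$.

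The assertion about the constants is established by the next two examples.

*Example 4A. (The lower constants.)* For one observation of variance 1, with $z=m\in[-1,1]$, we have $\Omega=1$. Theorem 3.1 gives $R=1/2$.

Next let $T=\{1,\dots,n\}$, $K=I/n$, $z=m$, and $\sum|m(t)|\le1$, with the maximum norm on $z$. A coordinate vector with uniformly random position and sign is masked, so $\Omega=1$. Estimate $m(t)$ by truncating $X(t)$ to $[-1,1]$ and dividing by two. Where $|m(t)|\le\eta$, the error is at most $\frac12+\eta$. At the other points, of which there are at most $1/\eta$, it is at most $\frac12+\frac12|X(t)-m(t)|$. Thus

$$R^{1/2}\le\tfrac12+\eta+\tfrac12(\eta n)^{-1/2},$$

and $R/\Omega$ tends to $1/4$.

*Example 4B. (The upper constants.)* Let $T$ be one point, let $K=0$, and let $C$ consist of the pairs $(\sum z_i,z)$ with $z\in\mathbb R^n$ and $\sum|z_i|\le1$, where $n\ge2$. A masked member has $\sum V_i=0$. All the coordinate vectors $e_i$ give the observation 1, and hence the same estimate $c$.

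For the Euclidean norm, $\Omega=1/2$, while the average of $|c-e_i|^2$ is at least $1-1/n$. For the norm $\|z\|=\sum|z_i|+|\sum z_i|$, we have $\Omega=1$, while

$$\frac1n\sum_i\|c-e_i\|\ge1+\Big(1-\frac2n\Big)\sum_i|c_i|+\Big|1-\sum_ic_i\Big|\ge2-\frac2n.$$

The ratios $R/\Omega$ therefore tend to 2 and 4, respectively.

## 5. Comparison of Linear and Nonlinear Smoothing

Let $R_L$ be the value of (4.1) when only affine estimates are allowed.

**THEOREM 5.1.** *Assume the hypotheses of Theorem 4.1.*

i. *If $\mathcal Y$ is $\mathbb R^n$ with the maximum norm, then $R_L\le4R$, for every $n$.*

ii. *Let $T$ be countable, and let $K$ be diagonal with entries $v_t>0$. Let $z=m$ and $\mathcal Y=l^2(T)$. If $M\subset H(K)$ is invariant under all changes of sign of the coordinates, then $R_L\le2R$.*

PROOF. It suffices to show that $R_L\le\Omega$ when $\Omega$ is finite.

In case i, let $p$ be the gauge of $C$ on its linear span. By (4.7) and homogeneity, $|z_i|^2\le|Bm|^2+b\,p(\omega)^2$ for every $\omega=(m,z)$ in that span. By the Hahn–Banach theorem, the functional $(Bm,\omega)\mapsto z_i$ has a linear extension $\Lambda_i$ satisfying $\Lambda_i(y,\omega)^2\le|y|^2+b\,p(\omega)^2$. Put $\delta_i=\Lambda_i(BX,0)$. Then $\delta_i-z_i=\Lambda_i(BX-Bm,-\omega)$, so the mean-square error is at most $\tau+b$.

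In case ii, average (4.7) over independent changes of sign. This gives

$$\sum m(t)^2\le\sum q_t\,m(t)^2+b,\qquad q_t\ge0,\qquad\sum q_tv_t=\tau.$$

Put $a_t=\min(q_t,1)$. Setting to zero the coordinates with $q_t>1$ keeps $m$ in $M$, so $\sum(1-a_t)m(t)^2\le b$. The estimate $a_tX(t)$ has error

$$\sum a_t^2v_t+\sum(1-a_t)^2m(t)^2\le\tau+b,$$

as required.

*Example 5A. (Signals of bounded variation.)* Let $K(s,t)=\varepsilon^2\min(s,t)$ on $[0,1]$. Let $m(t)=\int_0^tz$, where $z$ has total variation at most 1, and let $\mathcal Y=L_2[0,1]$. For normal noise the minimax error has order $\varepsilon^{4/3}$, and nonlinear estimates are needed to attain it [18].

Suppose that $n=1/(2\varepsilon)$ is an integer. Let $V$ be $\pm\frac12$ on one of $n$ equal subintervals and zero elsewhere, with interval and sign chosen uniformly. Then $E[(\int uV)^2]\le\varepsilon^2\int u^2$ for every $u\in L_2$. The signal is therefore masked, and $\Omega\ge\varepsilon/2$. Estimating the average of $z$ on each subinterval gives error at most $n\varepsilon^2+1/(4n)$. Hence

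$$\varepsilon/4\le R\le R_L\le\varepsilon.$$

Knowledge of the covariance alone does not permit the faster rate.

*Example 5B. (Nonlinearity can be necessary.)* The following is a form of a phenomenon discovered by Kashin [19]. Choose $n^2$ unit vectors $g_i$ in $\mathbb R^n$ whose mutual inner products are at most $\mu_n$ in absolute value, where $\mu_n\to0$. Normalized random sign vectors have this property with high probability. Let $K=I/n^2$, and let $C$ consist of the pairs $(\sum z_ig_i,z)$ with $\sum|z_i|\le1$, the norm being Euclidean.

Since $|z|^2\le|m|^2+\mu_n$ on $C$, we have $R\le2\Omega\le2(1/n+\mu_n)$. The linear part of an affine estimate has rank at most $n$. Averaging its squared bias over $z=\pm e_i$ gives $R_L\ge1-1/n$. Thus $R_L/R$ is unbounded.

## 6. Extension to Normal Time Series

Let $R_N$ be the value of (4.1) when $X$ is known to be normal. Call a masked member *strongly masked* if

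$$E[e^{\ell(S)}]\le\exp\{\tfrac12\|K\ell\|_K^2\}\quad\text{for all }\ell. \tag{6.1}$$

This is (4.5) with $\varphi(x)=\cosh x-1$, and it implies (2.3). Taking suprema over strongly masked members, define

$$\Omega_N=\sup E\|V\|^2,\qquad d=\sup E\|S\|_K^2.$$

The *effective dimension* $d$ is at most the dimension of the span of $M$, by (2.3). It is also at most the supremum of $\|m\|_K^2$ over $M\cap H(K)$.

**THEOREM 6.1.** (*Minimax smoothing in normal noise.*) *Let $C$ be convex and symmetric and satisfy* (b). *Suppose that $d<\infty$, and let $J$ be the least nonnegative integer with $d\le4^{J+1}$. Then*

$$\frac{\Omega_N}{4(2J+3)^2}\le R_N\le4\Omega_N. \tag{6.2}$$

*If $\mathcal Y$ is a Hilbert space, $(2J+3)^2$ may be replaced by $J+8$.*

PROOF. Take $F$ and $b$ from Lemma 4.1, with $\varphi(x)=\cosh x-1$. The function $F$ is convex and even, and it depends continuously on finitely many coordinates. As in (4.9), choose measurably a member $(\hat m,\hat z)$ that minimizes $F(X-\hat m)$ within $\eta$. Then

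$$\tfrac14\|\hat z-z\|^2\le F\big(\tfrac12(\hat m-m)\big)+b\le F(X-m)+b+\eta.$$

The upper bound follows from (4.6).

For the lower bound, let $(S,V)$ be strongly masked. Let $H_0\subset H(K)$ be the finite-dimensional span of the values of $S$, and write $|\cdot|$ for its norm. We may write $G=\gamma+G'$, where $\gamma$ is standard normal in $H_0$ and $G'$ is independent of $\gamma$. Starting from $(S_0,V_0)=(S,V)/2$, define

$$(S_{j+1},V_{j+1})=E[(S_j,V_j)\mid Y_j],\qquad Y_j=S_j+\gamma,$$

with a fresh independent $\gamma$ at each step. By convexity, all these pairs lie in $C$. By (6.1) and Jensen's inequality,

$$E[e^{(u,S_j)_K}]\le e^{|u|^2/8}\quad\text{for }u\in H_0. \tag{6.3}$$

We claim that each step divides the mean square of $S_j$ by at least four. The argument uses mutual information in the manner of Russo and Zou [20]. Let $I(y)$ be the relative entropy of the law of $S_j$ given $Y_j=y$ with respect to its unconditional law. The variational inequality for relative entropy, together with (6.3), gives

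$$(u,S_{j+1})_K\le I(Y_j)+|u|^2/8\quad\text{for all }u\in H_0.$$

Taking $u=4S_{j+1}$ yields $2|S_{j+1}|^2\le I(Y_j)$. On the other hand, $E[I(Y_j)]$ equals $\frac12E|S_j|^2$ minus the relative entropy of the law of $Y_j$ with respect to that of $\gamma$. Hence $E|S_{j+1}|^2\le\frac14E|S_j|^2$, as claimed, and

$$E|S_J|^2\le4^{-J-1}d\le1. \tag{6.4}$$

Next, each step changes $V_j$ only a little. Write $\|V\|_2=(E\|V\|^2)^{1/2}$. Apply an estimate $\delta$ with largest error $r$ to the series $Y_j+G'$. Then $\|V_j-\delta\|_2\le r^{1/2}$. Conditioning on $(Y_j,G')$ gives $\|V_{j+1}-\delta\|_2\le r^{1/2}$. Letting $r$ decrease to $R_N$, we obtain

$$\|V_j-V_{j+1}\|_2\le2R_N^{1/2}. \tag{6.5}$$

In a Hilbert space, conditional expectation is an orthogonal projection, and we obtain instead

$$E\|V_j\|^2-E\|V_{j+1}\|^2\le R_N. \tag{6.6}$$

Finally, let $(m,z)\in C$ with $m\in H_0$ and $|m|\le1$. The minimum of the two normal densities with means $\pm m$ has integral greater than $1/4$. Since $\frac12\{\|\delta-z\|^2+\|\delta+z\|^2\}\ge\|z\|^2$, we have $R_N\ge\|z\|^2/4$. Scaling shows that $\|z\|^2\le4R_N(1+|m|^2)$ for every member with $m\in H_0$. By (6.4), $E\|V_J\|^2\le8R_N$.

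Summing (6.5) now gives $\|V_0\|_2\le(2J+3)R_N^{1/2}$. In a Hilbert space, summing (6.6) gives $E\|V_0\|^2\le(J+8)R_N$. Since $V=2V_0$, both lower bounds follow.

*Example 6A. (The logarithm cannot be replaced by a constant.)* We construct Euclidean problems with $K=I$ for which $\Omega_N/R_N$ is at least a constant times $\log d/\log\log d$. The sign $\lesssim$ denotes inequality up to an absolute constant.

Take a rooted tree of large depth $k$. A node of depth $i<k$ has its own block of coordinates of $X$, consisting of $n_i=k^{7(i+1)}$ triples. It has one child for each vector $v$ on that block whose triples are permutations of $(1,-\frac12,-\frac12)$. For each leaf, let $m$ be the sum of the vectors $v$ along its path, and let $z$ be the indicator of the $k$ inner nodes on that path. Let $C$ be the symmetric convex hull of these pairs. Then $d\le\frac32\sum n_i\le3k^{7k}$.

For a uniformly chosen leaf, Hoeffding's lemma, applied successively to the triples along the path, gives $E[e^{(u,m)}]\le e^{9|u|^2/16}$. Thus $(m,z)/2$, multiplied by a random sign, is strongly masked. Consequently $\Omega_N\ge k/4$. It remains to show that $R_N\lesssim1$.

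A member of $C$ is given by signed weights on the leaves, of total absolute value at most 1. For a node $p$, let $z_p$ be the sum of the weights below it and $w_p$ the sum of their absolute values. For an inner node put $r_p=w_p-\max_cw_c$, where $c$ runs over its children. Since $r_p^2\le w_p^2-\sum_cw_c^2$, summation over the inner nodes gives

$$\sum r_p^2\le1,\qquad\sum w_p\le k. \tag{6.7}$$

On the block of $p$, the function $m$ has average zero and is bounded by $w_p$. It differs by at most $\frac32r_p$ from $z_pv$, where $v$ belongs to a child of largest weight $w_c$. Let $u_p$ be the block average of $m(t)-\sin m(t)$. The corresponding average for $xv$ is

$$f(x)=\tfrac13\{2\sin(x/2)-\sin x\},$$

and $f'(x)\gtrsim x^2$ on $[-1,1]$. The bounds on $m$ give

$$|u_p|\lesssim w_p^3,\qquad|u_p-f(z_p)|\lesssim r_p(r_p^2+z_p^2). \tag{6.8}$$

The block average $U_p$ of $-\sqrt e\,\sin X(t)$ has mean $u_p$. At depth $i$, Hoeffding's inequality gives

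$$P[|U_p-u_p|>k^{-3}]\le2\exp(-k^{7i+1}/2).$$

There are at most $\exp(3k^{7i})$ nodes at that depth. Hence $|U_p-u_p|\le k^{-3}$ for all $p$, except with probability $O(e^{-k/2})$.

Move $U_p$ toward zero by $k^{-3}$, stopping at zero, and truncate it to $[-f(1),f(1)]$. Apply $f^{-1}$ to obtain $\hat z_p$. Outside the exceptional event, (6.8) shows that the error $a_p=|\hat z_p-z_p|$ satisfies

$$a_p\lesssim w_p,\qquad a_p(a_p^2+z_p^2)\lesssim r_p(r_p^2+z_p^2)+k^{-3}.$$

The second inequality implies $a_p\lesssim r_p+1/k$. Together they give $a_p^2\lesssim r_p^2+w_p/k$, so $\sum a_p^2\lesssim1$ by (6.7).

Finally, project $\hat z$ onto the ball of radius $\sqrt k$, which contains every possible $z$. This does not increase the error, and it bounds the squared error on the exceptional event by $4k$. Therefore $R_N\lesssim1$ and $\Omega_N/R_N\gtrsim k$.

For Hilbert norms, the factor in Theorem 6.1 is thus of the right order up to $\log\log d$. Whether the square of the logarithm is needed for other norms is left open.
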